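\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Harmonic Waddle: The Cost of Sampling\\ All Motifs in One Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Waddling Random Walk of Han and Sethu estimates motif statistics by querying, at each step of a random walk, a small tree of nodes beside the walk. This tree, the waddle, is tailored to the motif, so serving all $k$-node motifs takes exponentially many queries per step. We ask how small a single waddle serving all of them can be. We give one that costs $W(k)=k^{(1/2+o(1))\log_2 k}$ queries per step, with $W(5)=3$, $W(10)=12$ and $W(20)=50$. On every connected graph, each step of a stationary walk then yields, for every motif and spanning tree, a sample with exactly the law of the tailored one. We prove three lower bounds. First, when the girth exceeds the query budget, no crawler obtains fully queried copies of every $k$-node tree at fewer than $W(k)$ queries per distinct centroid. Second, suppose that a waddle of fixed shape lets some estimator find all $k$-node motif concentrations of nearly regular expanders, to any accuracy, in a number of steps independent of the graph. Then it has at least $W(k)/k^{O(1)}$ nodes. Third, for statistics of arbitrary node attributes on regular expanders of large degree and girth, our worst-case mean squared error is within a factor $O(k)$ of that of the best adaptive crawler.
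\end{abstract}

\section{Introduction}

The frequencies of small connected subgraphs, or motifs, are a standard summary of the local structure of a network. When a network can be read only one neighbor list at a time, these frequencies must be estimated by crawling, and the main cost is the number of queries.

The Waddling Random Walk (WRW) of Han and Sethu \cite{HS} does this with a simple random walk. It lays a longest path of the motif along the walk and looks for the remaining nodes by sampling random neighbors off the walk. This excursion, the waddle, is designed for one motif. Concentrations involve all motifs of a given size, so the general form of WRW performs a separate waddle for each motif without a spanning path. For large $k$, trees alone give more than $2.9^k$ such motifs \cite{Otter}. For $k=5$, Han and Sethu let two motifs share a waddle. This paper determines how far such sharing can go.

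\subsection{Problem statement}

Let $G$ be a finite, simple, connected graph. A query to a node returns its neighbors, and every sampled node is charged one query. A \emph{motif} is a connected graph $H$ on $k\ge4$ nodes. Let ${\bf S}(H)$ be the set of induced copies of $H$ in $G$, and ${\bf S}(k)$ the set of all connected induced $k$-node subgraphs. The \emph{concentration} of $H$ is $C(H)=|{\bf S}(H)|/|{\bf S}(k)|$.

We seek the cheapest single waddle from which all these concentrations can be estimated, so that the motifs of interest may be chosen after the crawl. We also ask whether a different crawler, or a cleverer estimator, could be cheaper. As in \cite{HS}, the walk is taken to be stationary.

\subsection{Related Work}

Paramonov and Sharpnack \cite{PS} pointed out that the dependence of the waddle on the motif is a drawback. Their lifting method uses one rule for all motifs, as do walks on subgraphs \cite{Wang,Chen}. A sample of these methods is one $k$-node set, or the extensions of one $(k-1)$-node set. In a graph of large girth it contains at most $k-1$ types of tree, so some type is sampled at an exponentially small rate. Motivo \cite{BLP} chooses adaptively which tree to sample, but preprocesses the whole graph.

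Another approach is to infer motifs that were not sampled, from linear relations between counts \cite{JSP} or from the neighbor lists of visited nodes \cite{CL}. To our knowledge, no limit was known on how much this can save as $k$ grows.

Our construction uses the universal trees of Gol'dberg and Livshits \cite{GL}, also studied by Chung, Graham and Coppersmith \cite{CGC}. The trees $A_m$ below, their asymptotic size, and the use of spherically symmetric trees in lower bounds come from that work. It concerns containing each tree once, whereas we need the optimal rate of copies per node and bounds on estimation. A bound on containment need not bound information: distance labels for trees, for example, beat universal trees \cite{FGNW}.

\subsection{Contributions}

Section~\ref{sec:rat} shows that one waddle with $W(k)$ nodes, repeated along a path, contains every $k$-node tree at every position. Section~\ref{sec:alg} turns this into an algorithm with a variance bound on all graphs. The cost per step falls from exponential to quasi-polynomial in $k$.

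Section~\ref{sec:perf} gives the lower bounds. Theorem~\ref{thm:exact} shows that $W(k)$ is the exact optimal rate among all crawlers, for fully queried copies in graphs of large girth. Theorem~\ref{thm:infer} concerns ordinary concentrations and arbitrary estimators. It shows that, for waddles of fixed shape run for a number of steps independent of the graph, inference saves at most a polynomial factor. Theorem~\ref{thm:attr} allows both adaptive crawlers and arbitrary estimators, for statistics of node attributes. Section~\ref{sec:conc} concludes, and the longer proofs are in the appendix.

\section{The Rationale}\label{sec:rat}

\subsection{Preliminaries and Notation}

Let $d(v)$ be the degree of $v$ in $G$ and $D=\sum_v d(v)$. The stationary law of the walk is $d(v)/D$. The relaxation time is $\tau=\max\{1,1/(1-\lambda_2)\}$, where $\lambda_2$ is the second largest eigenvalue of the transition matrix $P$.

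For a tree $F$, let $|F|$ be its number of nodes. The \emph{branches} at a node $u$ are the components of $F-u$, rooted at the neighbors of $u$. A \emph{centroid} is a node whose branches all have at most $|F|/2$ nodes. One always exists, and it is unique if its branches all have fewer than $|F|/2$ nodes. An \emph{embedding} is an injective homomorphism. For rooted trees, $R\preceq R'$ means that $R$ embeds in $R'$ with root mapped to root. We write $R_u$ for the subtree formed by $u$ and its descendants.

To \emph{run} a rooted tree from a node $x$ of $G$, map its root to $x$, and map each other node to an independent uniform neighbor of the image of its parent. If $x$ is stationary, a run of $F$ equals a given homomorphism $\phi:F\to G$ with probability
\begin{equation}\label{eq:law}
\frac1D\prod_{u\in F}d(\phi(u))^{1-\deg_F(u)}.
\end{equation}
This does not depend on the root. Hence the restriction of a stationary run to any subtree is a stationary run of that subtree.

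If $G$ has girth greater than $|F|$, a run is injective unless it identifies two nodes at distance two. If also all degrees are at least $d$, then
\begin{equation}\label{eq:inj}
\Pr[\text{a stationary run of $F$ is not injective}]\le |F|^2/(2d).
\end{equation}

A \emph{waddle} is a finite rooted tree $B$. A $t$-step walk with waddle $B$ takes a stationary walk $r_1,\dots,r_t$ and runs $B$ independently from each $r_i$. It costs $|B|$ queries per step, including the walk node. Equivalently, it is a stationary run of the \emph{comb} $B^{(t)}$, which consists of $t$ copies of $B$ whose roots are joined in a path, the \emph{spine}.

\subsection{Motif statistics with a tailored waddle}

Let $F$ be a spanning tree of $H$, and let $e(F,H)$ be the number of embeddings of $F$ in $H$. For a run $\phi$ of $F$, put
\begin{equation}\label{eq:Y}
Y_{H,F}(\phi)=\frac{{\bf 1}[\text{the image of $\phi$ induces a copy of $H$}]}{e(F,H)}\prod_{u\in F}d(\phi(u))^{\deg_F(u)-1}.
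\end{equation}
By (\ref{eq:law}), its mean is $|{\bf S}(H)|/D$. The 4-node and 5-node estimators of \cite{HS} have this form. Their one-sample law does not depend on which edges of $F$ were walked and which were waddled. So we may place any path of $F$ on the walk.

\subsection{Why one waddle suffices}

We place the heaviest branches on the walk. Let $A_1$ be a single node. Let $A_m$ be a root whose branches are $A_{\lfloor (m-1)/j\rfloor}$ for $1\le j\le m-1$. In a rooted tree with at most $m$ nodes, the $j$th largest branch at the root has at most $(m-1)/j$ nodes. By induction, every such tree $R$ satisfies $R\preceq A_m$. The sizes $a(m)=|A_m|$ obey
\begin{equation}\label{eq:a}
a(m)=1+\sum_{j=1}^{m-1}a(\lfloor (m-1)/j\rfloor),
\end{equation}
and $\log_2a(m)=\frac12\log_2^2m-\log_2m\,\log_2\log_2m+O(\log m)$ \cite{GL,CGC}.

The \emph{harmonic waddle} $B_k$ is a root whose branches are $A_{\lfloor (k-1)/j\rfloor}$ for $3\le j\le k-1$. Its size is
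\[
W(k)=1+\sum_{j=3}^{k-1}a(\lfloor (k-1)/j\rfloor).
\]
This is within a factor $k$ of $a(\lfloor (k-1)/3\rfloor)$, so
\begin{equation}\label{eq:W}
\log_2W(k)=\tfrac12\log_2^2k-\log_2k\,\log_2\log_2k+O(\log k).
\end{equation}

\begin{lemma}\label{lem:embed}
Every $k$-node tree $F$ embeds in the comb $B_k^{(k)}$ with a centroid on the spine.
\end{lemma}
\begin{IEEEproof}
Root $F$ at a centroid $c$. From $c$, enter each of the two largest branches, and keep moving to the child with the largest subtree until a leaf is reached. Map the resulting path, which has at most $k$ nodes, to the spine.

For $j\ge3$, the $j$th largest branch at $c$ has at most $(k-1)/j$ nodes. It therefore fits in branch $j$ of the waddle at $c$. Any other node $u$ of the path has $|F_u|\le k/2$. For $i\ge2$, its $i$th largest child subtree has at most $(k-1)/(2i)\le(k-1)/(i+1)$ nodes, and fits in branch $i+1$ of the waddle at $u$.
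\end{IEEEproof}

\section{The Harmonic Waddle}\label{sec:alg}

Algorithm~\ref{alg} first runs the comb $B_k^{(t+k-1)}$, without reference to any motif. It then slides the embedding of Lemma~\ref{lem:embed} along the spine and reads off $t$ samples for each motif. The second phase makes no queries.

\begin{algorithm}[h]
\caption{Random walk with the harmonic waddle}\label{alg}
\begin{algorithmic}[1]
\Require Motif size $k$, number of samples $t$, stationary node $r_1$.
\Procedure{Expand}{$x,m,j_0$}
\State Query $x$
\For{$j=j_0,\dots,m-1$}
\State \Call{Expand}{random neighbor of $x$, $\lfloor (m-1)/j\rfloor$, $1$}
\EndFor
\EndProcedure
\For{$i=1,\dots,t+k-1$}
\State \Call{Expand}{$r_i,k,3$}; \ $r_{i+1}\gets$ random neighbor of $r_i$
\EndFor
\For{each motif $H$}
\State Choose a spanning tree $F$ of $H$ and embed it by Lemma~\ref{lem:embed}
\State $\phi_i\gets$ the run restricted to this embedding shifted by $i-1$ steps, $1\le i\le t$
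\State $c_H\gets\frac1t\sum_{i=1}^t Y_{H,F}(\phi_i)$
\EndFor
\State \Return $c_H/\sum_{H'}c_{H'}$ for each $H$ (or $0$ if the sum is $0$)
\end{algorithmic}
\end{algorithm}

\subsection{Example: small motifs}

For $k\le6$, the waddle draws $k-3$ neighbors of the current node. For $k=4$ this is the protocol of \cite{HS}. For $k=5$ it samples three nodes per step where \cite{HS} samples four. Table~\ref{tab} gives further values. Its last row is a lower bound on the cost of separate waddles, since each tree other than the path needs a node off the walk.

\begin{table}[h]
\centering
\caption{Queries per step of the harmonic waddle.}\label{tab}
\begin{tabular}{l|rrrrrrrrr}
$k$&4&5&6&7&8&10&12&16&20\\\hline
$W(k)$&2&3&4&6&7&12&15&33&50\\
Number of $k$-node trees&2&3&6&11&23&106&551&19{,}320&823{,}065
\end{tabular}
\end{table}

\subsection{Theoretical bound}

\begin{theorem}\label{thm:var}
For every connected $G$ and every $k$-node tree $F$, each $\phi_i$ in Algorithm~\ref{alg} has the law (\ref{eq:law}). For every real function $Y$,
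\[
\Var\Big(\frac1t\sum_{i=1}^tY(\phi_i)\Big)\le\frac{2(k+\tau)}{t}\Var Y(\phi_1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:var}. In particular, each $c_H$ is an unbiased estimate of $|{\bf S}(H)|/D$, with the same one-sample variance as a waddle tailored to $H$ and $F$.

\section{Performance Analysis}\label{sec:perf}

We compare the harmonic waddle with its possible competitors by proving lower bounds.

\subsection{Queries per sample}

Consider any crawler, possibly adaptive and randomized. For a tree $F$, let $c(F)$ be the number of nodes that are centroids of a copy of $F$ all of whose nodes have been queried. We count centroids because counting copies would credit, for example, $\binom{q-1}{k-1}$ stars to a crawler that spends $q$ queries on one node and its neighbors.

\begin{theorem}\label{thm:exact}
(a) There is a list $F_1,\dots,F_{W(k)}$ of $k$-node trees, with repetitions allowed and each with a unique centroid, such that every crawl of $q$ queries in a graph of girth greater than $q$ satisfies
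\[
\sum_{i=1}^{W(k)}c(F_i)\le q.
\]
In particular, $c(F)\ge t$ for all $k$-node trees $F$ requires $q\ge tW(k)$.

(b) Algorithm~\ref{alg} makes $q=(t+k-1)W(k)$ queries. In a graph of girth greater than $q$ and minimum degree $d$, it achieves $c(F)\ge t$ for all $k$-node trees $F$ with probability at least $1-q^2/(2d)$.
\end{theorem}

Thus a path carrying identical waddles attains the best rate of any shape of exploration. The proof uses an analogue of Kraft's inequality for codes.

A \emph{word} is a finite sequence of positive integers. Let $R[\emptyset]$ be a single node, and let $R[j\sigma]$ be a root with $j$ branches equal to $R[\sigma]$. The \emph{size} of a word $\sigma$ is $|\sigma|=|R[\sigma]|$, so $|j\sigma|=1+j|\sigma|$. By (\ref{eq:a}), exactly $a(m)$ words have size at most $m$. For a rooted forest $U$, let $n(\sigma)$ be the number of nodes $u$ with $R[\sigma]\preceq U_u$.

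\begin{lemma}\label{lem:kraft}
If no word of a finite set $\mathcal C$ is a suffix of another, then $\sum_{\sigma\in\mathcal C}n(\sigma)\le|U|$.
\end{lemma}
\begin{IEEEproof}
A node is counted by $n(j\sigma)$ exactly when at least $j$ of its children are counted by $n(\sigma)$. Each node has at most one parent, so $\sum_{j\ge1}n(j\sigma)\le n(\sigma)$. Arrange the words in a tree in which $j\sigma$ is a child of $\sigma$. Then $\mathcal C$ is an antichain, and repeated use of the inequality bounds its total by $n(\emptyset)=|U|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Let $m=\lfloor (k-1)/3\rfloor$. Consider the words $j\sigma$ with $|\sigma|\le m$ and $(j+1)|\sigma|\le k-1$. There are $a(m)$ with $j=1$ and $W(k)-1$ with $j\ge2$. They include all $a(m)-1$ nonempty words of size at most $m$. Removing these leaves a set $\mathcal C$ of $W(k)$ words. Each has size greater than $m$, while its proper suffixes have size at most $m$. So Lemma~\ref{lem:kraft} applies to $\mathcal C$.

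For $j\sigma\in\mathcal C$, let $F_{j\sigma}$ be a center with $j+1$ branches $R[\sigma]$, and enough further leaves at the center to make $k$ nodes. Every branch has at most $(k-1)/2$ nodes, so the center is the unique centroid.

The queried nodes induce a forest $U$, which we root arbitrarily. If $u$ is the center of a copy of $F_{j\sigma}$ in $U$, at most one branch of the copy contains the parent of $u$. Hence $R[j\sigma]\preceq U_u$. This gives $c(F_{j\sigma})\le n(j\sigma)$, and Lemma~\ref{lem:kraft} proves (a).

If the run of the comb is injective, the $t$ shifts of the embedding of $F$ have distinct centroids. So (b) follows from (\ref{eq:inj}).
\end{IEEEproof}

\subsection{Accuracy of smaller waddles}

Theorem~\ref{thm:exact} leaves open that an estimator could deduce the concentration of a motif without sampling it. We now allow any estimator.

Let $\mathcal G(k,\tau)$ be the class of connected graphs with relaxation time at most $\tau$, minimum degree at least $k$, and maximum degree at most twice the minimum. The \emph{transcript} of a walk with a waddle records the name and full neighbor list of the node at each position of the comb.

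Call a waddle $B$ \emph{sufficient for $k$} if for all $\tau$ and $\epsilon>0$ there are a number $t$ and an estimator with the following property. On every graph in $\mathcal G(k,\tau)$, given the $t$-step transcript, it returns all $k$-node concentrations to within $\epsilon$ with probability at least $2/3$.

The number $t$ may be arbitrarily large, but may not depend on the graph. Some such condition is needed, since a plain walk eventually visits every node.

\begin{theorem}\label{thm:infer}
Let $k\ge7$ and $m=\lfloor (k-1)/6\rfloor$.

(a) The harmonic waddle $B_k$ is sufficient for $k$.

(b) Suppose $B$ is sufficient for $k$, even just for $\tau=20$. Then every rooted tree $Q$ with $m$ nodes satisfies $Q\preceq B_u$ for some non-root node $u$ of $B$. Consequently $|B|\ge a(m)/m$.

Hence the smallest sufficient waddle has between $W(k)/k^{O(1)}$ and $W(k)$ nodes.
\end{theorem}

The proof is in Appendix~\ref{app:infer}. Given a tree $Q$ missing from $B$, it builds two graphs that can be told apart only by following three copies of $Q$ out of one node. The walk can supply two such directions at each node, and the waddle cannot supply the third.

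\subsection{Application to motifs with attributes}

Suppose that a query also returns an attribute of the node, such as a profile, of unrestricted length. A \emph{statistic} consists of a $k$-node tree $F$ and a $\{0,1\}$-valued function $f$ of an $F$-indexed tuple of attributes. Its \emph{value} is the average of $f$ over all embeddings of $F$ in $G$. The statistic is announced after the crawl.

\begin{theorem}\label{thm:attr}
Let $q\ge2kW(k)$, and let $G$ be connected and $d$-regular, with $d\ge k^2$ and girth greater than $q$.

(a) With $q$ queries, the harmonic waddle estimates the value of every statistic with mean squared error at most $4(k+\tau)W(k)/q$.

(b) For every adaptive randomized crawler making $q$ queries and every estimator, there are attributes and a statistic for which the mean squared error is at least $W(k)/(36q)$.
\end{theorem}

The proof is in Appendix~\ref{app:attr}.

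\section{Conclusions}\label{sec:conc}

One waddle of quasi-polynomial size reproduces the samples of all tailored tree waddles. In graphs of large girth its rate of fully queried copies is exactly optimal. Among sufficient waddles of fixed shape its size is optimal up to a polynomial factor.

These results concern queries, not the time spent processing the motifs. They also leave one case open. For counts without attributes, we do not know whether a crawler of random or adaptive shape can match the precision of all tailored waddles with only polynomial overhead in $k$.

\appendices

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

Each $\phi_i$ is the restriction of a stationary run to a subtree isomorphic to $F$, so it has the law (\ref{eq:law}).

Assume that $Y_i=Y(\phi_i)$ has mean zero, and let $\sigma^2$ be its variance. It depends only on steps $i,\dots,i+k-1$ and their waddles. Put $g(x)=\E[Y_1\mid r_k=x]$ and $h(x)=\E[Y_1\mid r_1=x]$. Under the stationary law, both have mean zero and $L^2$ norm at most $\sigma$. For $\ell\ge k$, the Markov property gives
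\[
\E[Y_iY_{i+\ell}]=\langle g,P^{\ell-k+1}h\rangle .
\]
The operator $P$ is self-adjoint, and $|\lambda+\dots+\lambda^n|\le\tau$ for all $n$ and all $\lambda\in[-1,\lambda_2]$. So for each $i$, the lags $\ell\ge k$ contribute at most $\tau\sigma^2$ in total. The lags $1,\dots,k-1$ contribute at most $\sigma^2$ each. Thus $\Var(\sum_iY_i)\le t(1+2(k-1+\tau))\sigma^2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:infer}}\label{app:infer}

For (a), let $d$ be the minimum degree of a graph in $\mathcal G(k,\tau)$. Then $0\le Y_{H,F}\le(2d)^{k-2}$. Counting the sets formed by a node and $k-1$ of its neighbors gives
\[
|{\bf S}(k)|\ge\frac1k\sum_v\binom{d(v)}{k-1}\ge \frac{Dd^{k-2}}{k^{k}}.
\]
By Theorem~\ref{thm:var}, each $c_H$ has standard deviation at most $(2k)^k\sqrt{2(k+\tau)/t}\cdot|{\bf S}(k)|/D$. Chebyshev's inequality and a union bound over the motifs prove (a).

For (b), suppose that $Q$ has $m$ nodes and that $Q\not\preceq B_u$ for every non-root node $u$. We construct two Markov chains and then realize them as graphs.

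\subsection{Two chains}

Let $o$ be the root of $Q$, let $p(v)$ be the parent of a node $v\ne o$, and put $N=\max\{|B|,m\}$. A \emph{state} is a triple $x=(y,b,s)$. Here $y\in\{-1,1\}^Q$, $b\in\{1,\dots,N\}$, and $s$ is one of three symbols with numerical values $-1,-1,2$. Let $\Omega$ be the set of states. In this subsection $\E$ averages over independent uniform states, so $\E s=0$ and $\E s^3=2$.

Since Vandermonde matrices are invertible, there is a rational-valued function $\gamma$ with
\begin{equation}\label{eq:gamma}
\E[\gamma(b)\,b^j]={\bf 1}[j=m-1]\qquad(0\le j<N).
\end{equation}
For $v\in Q$, let $\psi_v$ be the product of $y_c$ over the children $c$ of $v$. If $v$ has no children, let $\psi_v=y_o$ instead. Put
\[
\chi=(3+y_o)/2\in\{1,2\},\qquad \xi=\gamma(b)\,\psi_o.
\]
We call $\chi$ the \emph{color} of the state. Primes denote the same quantities for a second state $x'$. For $\theta=\pm1$, define
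\begin{align*}
K_0(x,x')&=1+\eta\, b\,{\bf 1}[b=b']\sum_{v\ne o}(\psi_vy'_v+y_v\psi'_v),\\
K_\theta(x,x')&=K_0(x,x')+\eta\theta\,(s\xi'+\xi s').
\end{align*}
Choose a rational $\eta>0$ so small that $K_{\pm1}\ge1/2$. The kernels are symmetric. Their rows average to $1$, because $y_v,\psi_v,s,\xi$ have mean zero. So $K_\theta/|\Omega|$ is a reversible chain with uniform stationary law.

For a tree $F$ and functions $g_u:\{1,2\}\to\mathbb R$, put
\[
Z_\theta(F,g)=\E\Big[\prod_{u\in F}g_u(\chi(x_u))\prod_{uu'\in E(F)}K_\theta(x_u,x_{u'})\Big].
\]
This is the mean of $\prod_ug_u$ over a stationary run of $F$ in the chain. For a tree $R$ with root $r$, put
\[
I(R,g)=\E\Big[\xi(x_r)\prod_{u\in R}g_u(\chi(x_u))\prod_{uu'\in E(R)}K_0(x_u,x_{u'})\Big].
\]
The next lemma says that $\xi$ detects $Q$. It is in the spirit of the independence of homomorphism counts \cite{ELS}.

\begin{lemma}\label{lem:detect}
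If $|R|\le N$ and $Q\not\preceq R$, then $I(R,g)=0$ for all $g$. If all the $g_u$ are positive and strictly increasing, then $I(Q,g)>0$.
\end{lemma}
\begin{IEEEproof}
Expand the product of the $K_0$. In a term of the expansion, each edge either contributes $1$ or has a \emph{label} $v\ne o$. A labeled edge has a $\psi$-end, which carries $\psi_v$, and a $y$-end, which carries $y_v$. The mean of the term factors over the components formed by the labeled edges. Within each component it factors into a part depending on $b$ and a part depending on $y$.

Take a term with nonzero mean, and let the component of $r$ have $j<N$ edges. Its $b$-part is $N^{-j}\E[\gamma(b)b^j]$, so $j=m-1$ by (\ref{eq:gamma}).

For $c\ne o$, the coordinate $y_c$ must occur an even number of times at each node of this component. It occurs at the $y$-end of each edge labeled $c$. If $p(c)\ne o$, it also occurs at the $\psi$-end of each edge labeled $p(c)$. If $p(c)=o$, it also occurs once at $r$, in $\xi$. It occurs nowhere else. By induction down $Q$, every label is used an odd number of times in the component. There are $m-1$ labels and $m-1$ edges, so each label is used exactly once.

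Let $\iota(o)=r$, and let $\iota(v)$ be the $\psi$-end of the edge labeled $v$. The two occurrences of $y_c$ are at the same node, so the edge labeled $c$ joins $\iota(c)$ to $\iota(p(c))$. Thus $\iota$ is a homomorphism of $Q$ onto a tree with $m-1$ edges, and hence is injective. This shows that $Q\preceq R$.

For the second claim, write $g_u(\chi)=\alpha_u+\beta_uy_o$ with $\alpha_u,\beta_u>0$. Every term then has nonnegative mean, by (\ref{eq:gamma}) and because products of coordinates of $y$ have mean $0$ or $1$. Consider the term that labels each edge $\{v,p(v)\}$ by $v$, with its $\psi$-end at $v$. Its $b$-part is positive. Its $y$-part is the product of $\beta_u$ over childless nodes and $\alpha_u$ over the others, which is also positive.
\end{IEEEproof}

Let $z_\theta(F)$ denote $Z_\theta(F,g)$ for the choice $g_u(\chi)=\chi^{\deg_F(u)-1}$.

\begin{lemma}\label{lem:hide}
(a) For every $t$, the colors of a stationary run of $B^{(t)}$ have the same law for $\theta=1$ and $\theta=-1$.

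(b) Some $k$-node tree $F^*$ has $z_1(F^*)\ne z_{-1}(F^*)$.
\end{lemma}
\begin{IEEEproof}
Expand $Z_\theta$ by choosing one of $K_0$, $\eta\theta s\xi'$ and $\eta\theta\xi s'$ on each edge. In the last two cases call the edge \emph{special}. It then has an $s$-end and a $\xi$-end.

Suppose that deleting a special edge leaves a component $R$, rooted at the end $r$ of that edge, with no special edge. The mean of the term factors across the deleted edge. If $r$ is the $s$-end, the mean is zero, since $s(x_r)$ occurs only once. If $r$ is the $\xi$-end, the mean has the factor $I(R,g)$.

(a) If a term has a special edge off the spine, apply this observation to one farthest from the spine. Then $R$ is a copy of some $B_u$ with $u$ not the root, and the term vanishes by Lemma~\ref{lem:detect}. In the remaining terms, all special edges lie on the spine, so each node is the $s$-end of at most two. A node that is the $s$-end of exactly one makes the mean zero. Every surviving term therefore has an even number of special edges and does not depend on the sign of $\theta$. Taking the $g_u$ to be indicators proves (a).

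(b) Let $F'$ be a center $c$ with three branches equal to $Q$. Attach a new leaf to every childless node of these branches, which gives at most $1+6m\le k$ nodes. Attach further leaves to $c$ to obtain a tree $F^*$ with $k$ nodes. The new leaves have $g_u=1$ and can be averaged out. Hence $z_\theta(F^*)=Z_\theta(F',g)$, where every $g_u$ is a positive power of $\chi$ and the three branches carry the same functions.

A term with a special edge inside a branch vanishes: for a deepest such edge, $R$ has fewer than $m$ nodes. In the other surviving terms, every special edge has its $s$-end at $c$. Terms with exactly one such edge vanish, and terms with zero or two do not depend on the sign of $\theta$. The term with three gives
\[
z_1(F^*)-z_{-1}(F^*)=2\eta^3\,\E[s^3]\,\E[g_c(\chi)]\,I(Q,g)^3,
\]
which is positive by Lemma~\ref{lem:detect}.
\end{IEEEproof}

\subsection{From chains to graphs}

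A random $n$-lift of a multigraph replaces each node by a fiber of $n$ nodes, and each edge by an independent uniform perfect matching between the two fibers. We use two published facts, both as $n\to\infty$.
\begin{enumerate}
\item For a fixed connected loopless multigraph and fixed $g$, the numbers of cycles of lengths $2,\dots,g$ in the lift converge jointly to independent Poisson variables \cite{GJR}. So the lift is simple and has girth greater than $g$ with probability tending to a positive limit.
\item The sum of three independent uniform $n\times n$ permutation matrices, restricted to vectors with sum zero, has norm tending to $2\sqrt2$ in probability \cite{BC}.
\end{enumerate}

\begin{lemma}\label{lem:real}
There is an integer $d_0$ such that, for every positive multiple $d$ of $d_0$ and every $g$, there are simple connected graphs $G_1$ and $G_{-1}$ with the same number of nodes, girth greater than $g$ and $\tau\le20$, with the following property. In a stationary run of any tree in $G_\theta$, the degrees divided by $d$ have the law of the colors of a stationary run in the chain $K_\theta/|\Omega|$.
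\end{lemma}
\begin{IEEEproof}
Build a multigraph with three layers. In each layer take $2/\chi(x)$ nodes of type $x$, for every $x\in\Omega$. Join nodes of types $x$ and $x'$ in different layers by
\[
\frac{d\,\chi(x)\chi(x')K_\theta(x,x')}{4|\Omega|}
\]
parallel edges. Choose $d_0$ so that all these numbers are multiples of $3$ for both signs. A node of type $x$ has degree $d\chi(x)$, and a fraction $K_\theta(x,x')/|\Omega|$ of its edges lead to type $x'$. The stationary type is uniform. Lifts inherit these properties, which give the stated law of degrees.

A step in this multigraph moves the type by the chain, moves to a uniformly chosen other layer, and picks a uniform node of that type and layer. Since $K_\theta\ge1/2$, its nontrivial eigenvalues have modulus at most $1/2$.

Group the parallel edges in triples. By the two facts, for every large $n$ some $n$-lift is simple, has girth greater than $g$, and has norm at most $3\cdot0.95$ for every triple. If $f$ sums to zero on each fiber, then adding up the triples gives
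\[
2\sum_{uv\in E}f(u)f(v)\le0.95\sum_ud(u)f(u)^2.
\]
The functions constant on fibers carry the eigenvalues of the multigraph. Hence $\lambda_2\le0.95$, so the lift is connected and $\tau\le20$. Use the same $n$ for both signs.
\end{IEEEproof}

\subsection{Completing the proof}

Fix $t$, let $q=t|B|$, and take $g=q+k$ in Lemma~\ref{lem:real}. For large $d$ both graphs lie in $\mathcal G(k,20)$, and their connected $k$-node subgraphs are all trees. By (\ref{eq:inj}) and (\ref{eq:Y}), for every $k$-node tree $F$,
\[
\frac{|{\bf S}(F)|}{Dd^{k-2}}=\frac{z_\theta(F)}{e(F,F)}+O_k(1/d)\qquad\text{in }G_\theta.
\]
As $d\to\infty$, the concentration vector of $G_\theta$ therefore tends to a limit proportional to $(z_\theta(F)/e(F,F))_F$. For the star, $z_\theta=\E\chi^{k-2}$ for both signs. For $F^*$ the two values differ. So the two limits differ in some coordinate by $3\epsilon$, where $\epsilon>0$ does not depend on $t$.

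Name the nodes of each graph by a uniform random permutation. If the run of the comb is injective, the edges meeting the sampled nodes form a tree, because the girth exceeds $q+1$. Up to the random names, the transcript is then determined by the degrees of the sampled nodes. By Lemma~\ref{lem:hide}(a), the two runs can be coupled to have the same degrees. By (\ref{eq:inj}), the two transcripts have total variation distance at most $q^2/d$.

For large $d$ this is less than $1/3$, while the concentration vectors differ by more than $2\epsilon$ in some coordinate. No estimator is then within $\epsilon$ with probability $2/3$ on both graphs. Since $t$ was arbitrary, $B$ is not sufficient. This proves the first claim of (b).

Finally, apply that claim to $Q=R[\sigma]$ for each word $\sigma$ of size exactly $m$. None of these words is a suffix of another, so by Lemma~\ref{lem:kraft} their number is at most $|B|$. For each $i\le m$, prefixing $m-i$ ones maps the words of size $i$ injectively to words of size $m$. Their number is therefore at least $a(m)/m$. The estimate after (\ref{eq:a}), together with (\ref{eq:W}), gives $a(m)/m\ge W(k)/k^{O(1)}$. \hfill$\blacksquare$

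\section{Proof of Theorem~\ref{thm:attr}}\label{app:attr}

Write $W=W(k)$.

(a) A run of $F$ is injective with a probability $\rho$ that depends only on $F$ and $d$, and $\rho\ge1/2$ by (\ref{eq:inj}). Conditioned on this event, it is a uniform embedding. Let $Y=f/\rho$ on injective runs and $Y=0$ otherwise. Then $Y$ is unbiased and lies in $[0,2]$, so $\Var Y\le1$. Apply Theorem~\ref{thm:var} with $t=\lfloor q/W\rfloor-k+1\ge q/(2W)$.

(b) We choose the attributes at random, using standard parity secret sharing. Independently for each distinct tree $F$ in the list of Theorem~\ref{thm:exact}, do the following.
\begin{enumerate}
\item Draw $p_F$ uniformly from $[0,1]$.
\item For each node $v$ of $G$, draw an independent Bernoulli$(p_F)$ bit $\beta_{F,v}$.
\item For each embedding of $F$ with centroid at $v$, draw $k$ bits uniformly subject to having parity $\beta_{F,v}$. Give one of these shares to each node of the embedding.
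\end{enumerate}
The attribute of a node is its name and its table of shares. Let $f_F$ identify the embedding from the names and return the parity of its shares. By regularity and girth, all nodes are centroids of equally many embeddings. So the value of $(F,f_F)$ is the average $\bar\beta_F$ of the bits $\beta_{F,v}$.

By Theorem~\ref{thm:exact}(a), some $F$ in the list has $\E\,c(F)\le q/W$. Fix it and put $M=c(F)$. Any $k-1$ shares of an embedding are uniform and independent of the hidden bits. The crawl can thus be simulated by revealing each hidden bit only when a copy of its tree with that centroid has been fully queried.

Given the crawl, $p_F$ therefore has the law $\mathrm{Beta}(1+j,1+M-j)$, where $j$ of its $M$ revealed bits are ones. Its conditional variance is $\hat p(1-\hat p)/(M+3)$, where $\hat p$ is its conditional mean. Given also $p_F$, the unrevealed bits are independent Bernoulli$(p_F)$. The degree and girth force $G$ to have at least $2q$ nodes, so at least half the bits are unrevealed. The conditional variance of $\bar\beta_F$ is therefore at least a quarter of that of $p_F$.

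By the Cauchy--Schwarz inequality, every estimator has mean squared error at least
\[
\frac14\,\E\frac{\hat p(1-\hat p)}{M+3}\ \ge\ \frac{\big(\E\sqrt{\hat p(1-\hat p)}\big)^2}{4(\E M+3)}.
\]
Jensen's inequality gives $\E\sqrt{\hat p(1-\hat p)}\ge\int_0^1\sqrt{p(1-p)}\,dp=\pi/8$. Since $q/W\ge8$, we have $\E M+3\le11q/(8W)$. The error averaged over the attributes is thus at least $\pi^2W/(352q)>W/(36q)$, and some fixed choice of attributes gives at least this error. \hfill$\blacksquare$

\end{document}
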